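# A Square-Root Law for Labelling Categories in the Kantorovich Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** To release a categorical attribute by the Kantorovich mechanism, one numbers its $n$ categories and adds noise proportional to the sensitivity of an optimal transport plan. The numbering is arbitrary, yet it can change the sensitivity by a factor of order $n$. This paper asks how well it can be chosen. For $k$ secrets and arbitrary priors, we find in polynomial time a labelling of sensitivity $O(\sqrt{kn\triangle^*})$, where $\triangle^*$ is the optimum. For fixed $k$, this is best possible up to a factor $n^{\delta}$, for every $\delta>0$, unless P = NP. In particular, for two secrets it is NP-hard to tell sensitivity $1$ from sensitivity $n^{1/2-\delta}$. The hardness extends to the relaxed Kantorovich calibration. For a table with $M$ rows, a different calibration does much better. At an extra privacy cost $\eta$, it comes within a factor $O(k\eta^{-1}\log^2(M/\eta))$ of every Laplace scale $\theta\ge1$ that is private under some labelling.

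## 1 INTRODUCTION

A published column of a table can reveal a sensitive column that is correlated with it. Pufferfish privacy (Kifer and Machanavajjhala, 2014) limits this inference. It requires the released value to have nearly the same distribution under any two competing secrets.

*Noise calibration*: Song et al. (2017) attained pufferfish privacy by scaling Laplace noise to an $\infty$-Wasserstein distance. Ding (2022) expressed this distance as the largest displacement, or *sensitivity*, of the Kantorovich optimal transport plan, and gave a relaxed condition that needs less noise. Yang et al. (2026) turned the relaxed condition into a general algorithm. There are also versions for multi-user sums (Ding et al., 2025) and for Rényi privacy (Pierquin et al., 2024; Ding et al., 2026). All of these take the numerical values of the data as given.

*Labelling*: Categorical data have no numerical values. The experiment of Ding (2022) gives the index 1 to 'Bachelors', 2 to 'Some-college', and so on, and obtains sensitivity 2. This value depends on the chosen order. Exchanging two labels lowers it to 1 and divides the noise variance by four (Section 4). On large alphabets, relabelling can gain an unbounded factor over even the exact calibration of a given order (Section 2.1).

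The *question* is how close to the best labelling a data curator can get. We know of no earlier work on it. The nearest classical problem is graph bandwidth, which arises when each secret determines its category and the secret pairs are the edges of a graph. Bandwidth has a randomized polylogarithmic approximation (Feige, 2000) and is NP-hard to approximate within any constant (Dubey et al., 2011). We find that two nondeterministic priors already give a polynomial barrier.

### 1.1 Our Contributions

Let there be $n$ categories and $k$ secrets, and let $\triangle^*$ be the least sensitivity over all labellings.

1. We give a polynomial-time algorithm that attains sensitivity $O(\sqrt{kn\triangle^*})$ for arbitrary priors (Theorem 1).

2. We prove a matching hardness result for $k=2$, over the whole range $\triangle^*\le n^\alpha$ with $0\le\alpha<1$ (Theorem 2). It also covers the relaxed calibration of Ding (2022) and Yang et al. (2026).

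3. For tabular data, we compute a labelling and a Laplace scale that compete with every labelling under every calibration. The loss is linear in $k$ and polylogarithmic in the size of the table, at a small extra privacy cost (Theorem 3).

Both algorithms round one kind of linear program. The rounding uses the Steinitz lemma and the iterative method of Beck and Fiala (1981). The removal of dense prefixes in the proof of Theorem 1 adapts an idea from scheduling (Sidney, 1975). Longer proofs are outlined in the main text and given in full in the supplementary material. Constants are not optimized.

## 2 PUFFERFISH PRIVACY

The secret $S$ takes values $s_1,\dots,s_k$, with $k\ge2$. The public attribute $X$ takes values in a set $\mathcal X$ of $n\ge2$ categories. We fix the prior knowledge $\rho$ and write
$$P_i=P_{X|S}(\cdot\mid s_i,\rho),\qquad w(x)=\max_iP_i(x).$$
We assume $w(x)>0$ for all $x$. Algorithms receive the probabilities as rational numbers in binary. Unless stated otherwise, all pairs of secrets are protected.

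**Definition 1** (Kifer and Machanavajjhala, 2014). A release $Y$ is $\epsilon$-pufferfish private if $\Pr(Y\in O\mid s_i,\rho)\le e^\epsilon\Pr(Y\in O\mid s_j,\rho)$ for all $i,j$ and all measurable $O$.

### 2.1 Additive Noise on Labels

A *labelling* is a bijection $\sigma\colon\mathcal X\to\{1,\dots,n\}$. We study the release
$$Y=\sigma(X)+N_\theta,$$
where $N_\theta$ is independent Laplace noise with density $e^{-|z|/\theta}/(2\theta)$. Rounding $Y$ recovers each category with probability at least $1-e^{-1/(2\theta)}$, whatever $\sigma$ is. So $\theta$ measures the utility loss on a scale common to all labellings.

**Example 1.** Let $P_1$ equal $3/(2n)$ on half of the categories and $1/(2n)$ on the other half, and let $P_2$ be the reverse. Suppose the two halves are numbered one after the other. The likelihood ratio at any output $y\le1$ is then $(3+u)/(1+3u)$, where $u=e^{-n/(2\theta)}$. Privacy with $\epsilon\le1$ forces $\theta\ge n/7$. If the halves are interleaved, the sensitivity defined below is 1, and $\theta=1/\epsilon$ suffices.

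## 3 LABELLING FOR THE KANTOROVICH MECHANISM

### 3.1 Preliminaries

**Kantorovich optimal transport plan.** Let $P,Q$ be distributions on the integers with distribution functions $F,G$. Their plan $\pi^*$ is the law of $(F^{-1}(U),G^{-1}(U))$ for uniform $U$. Its largest displacement is $W_\infty(P,Q)$. For an integer $d\ge0$,
$$W_\infty(P,Q)\le d\iff F(t-d)\le G(t)\ \text{ and }\ G(t-d)\le F(t)\ \text{ for all }t.\tag{1}$$
In that case, the densities obtained by adding $N_\theta$ to $P$ and to $Q$ differ by a factor of at most $e^{d/\theta}$ (Song et al., 2017; Ding, 2022).

Let $P_i^\sigma$ be the law of $\sigma(X)$ given $s_i$, and let $F_i$ be its distribution function. Put
$$\triangle(\sigma)=\max_{i,j}W_\infty(P_i^\sigma,P_j^\sigma),\qquad \triangle^*=\min_\sigma\triangle(\sigma).$$
The Kantorovich mechanism uses $\theta=\triangle(\sigma)/\epsilon$.

**Steinitz lemma** (Grinberg and Sevast'yanov, 1980). Vectors in the unit ball of a $k$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $k$. The proof gives a polynomial-time algorithm.

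We apply it in $\ell_\infty$ to the vectors $(P_i(x))_i$ minus their mean. Thus a set $A$ of categories with $w\le g$ can be ordered so that its first $s$ members $A_s$ satisfy
$$\Big|P_i(A_s)-\frac{s}{|A|}P_i(A)\Big|\le kg\quad\text{for all }i,s.\tag{2}$$

### 3.2 Priors Without Heavy Categories

**Proposition 1.** If $w(x)\le c/n$ for all $x$, a labelling with $\triangle(\sigma)\le\lceil2ck\rceil$ can be found in polynomial time.

*Proof.* Taking $A=\mathcal X$ in (2) gives $|F_i(t)-t/n|\le ck/n$ for $0\le t\le n$. Apply (1). ∎

When the probabilities have different orders of magnitude, the error in (2) may exceed the mass of a long run of rare categories. Sorting and shuffling also fail. Sorting by $P_1$ gives the bad order in Example 1. For shuffling, let $P_1(x)=P_2(x')=2/3$ and $P_1(x')=P_2(x)=0$, and let the priors agree elsewhere. Then $\triangle^*=1$, while a random labelling has expected sensitivity at least $n/3$.

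### 3.3 Graded Assignments

We arrange the categories in stages of decreasing scale. A rare category may join an early stage, provided that enough mass surrounds it.

Let $g_h=n2^{-h}$, and let $H$ be the least integer with $g_H\le\min_xw(x)$. It is polynomial in the input size. An *assignment* consists of numbers $z_{x,h}\ge0$ with $\sum_{h=0}^Hz_{x,h}=1$ for each $x$. Stage $h$ has size and masses
$$n_h=\sum_xz_{x,h},\qquad p_{i,h}=\sum_xz_{x,h}P_i(x).$$

**Definition 2.** Let $r$ be a positive integer. An assignment is *graded with width $r$* if
$$z_{x,h}=0\quad\text{whenever }w(x)>g_h,\tag{G1}$$
and, for all $i$ and all $h\le h'$,
$$\sum_{l=h}^{h'}\sum_xz_{x,l}\min\Big\{\frac{P_i(x)}{g_{h'}},1\Big\}\ \ge\ \frac1r\sum_{l=h}^{h'}n_l-k.\tag{G2}$$
It is *balanced* if, for all $i,j,h$,
$$\Big|\sum_{l\ge h}(p_{i,l}-p_{j,l})\Big|\le kg_h.\tag{G3}$$

For fixed $r$, these are polynomially many linear constraints. For $r=n$, they are satisfied by putting every category in stage 0.

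**Lemma 1 (from stages to labels).** Given a graded assignment of width $r$, put $R=324kr$. One can compute in polynomial time a labelling $\sigma$ with the following properties.

(a) There are distributions $\kappa_0,\dots,\kappa_H$ on the labels such that $W_\infty\big(P_i^\sigma,\sum_hp_{i,h}\kappa_h\big)\le R$ for all $i$.

(b) If the assignment is balanced, then $\triangle(\sigma)\le R$.

*Proof outline.* We round the assignment and order each stage by (2). The scales decrease geometrically, so the cumulative error in stage $h$ is $O(kg_h)$. By (G2), the preceding $R$ labels carry enough mass to absorb it. See Section A.

### 3.4 Approximation Algorithm

The algorithm finds the least $r$ for which (G1)–(G3) are feasible and applies Lemma 1.

**Theorem 1.** This algorithm runs in polynomial time and returns a labelling with
$$\triangle(\sigma)\le6000\sqrt{kn\triangle^*}.$$

*Proof outline.* Cut an optimal labelling into segments of about $\sqrt{n\triangle^*/k}$ labels. At each stage, remove the dense prefix and suffix of every segment. What remains has light ends, so each segment is nearly balanced. There are few enough segments for these imbalances to add up to at most $kg_h$. See Section B.

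Unless all priors coincide, $\triangle^*\ge1$. The approximation ratio is therefore $O(\sqrt{kn})$.

**Remark 1.** Suppose the protected pairs only form a connected graph on the secrets. By the triangle inequality, protecting all pairs multiplies the sensitivity by at most $k-1$. So Theorem 1 holds with $k$ in place of $\sqrt k$.

### 3.5 Matching Hardness

**Theorem 2.** Fix $0\le\alpha<1$ and $0<\delta<(1-\alpha)/2$. For $k=2$, it is NP-hard to distinguish the following cases.

(a) $\triangle^*\le n^\alpha$.

(b) Under every labelling, there is a category of positive $P_1$-mass all of which $\pi^*$ moves by more than $n^{(1+\alpha)/2-\delta}$.

*Proof outline.* Frequent categories hold an excess of $P_1$-mass that must reach many rare categories. If an exact cover exists, the frequent categories split into many groups, each with a small share of the excess. Otherwise they cannot be separated by any long run of rare categories, and the excess must leave through just two ends. See Section C.

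Case (b) implies $\triangle^*>n^{-\delta}\sqrt{n\cdot n^\alpha}$, which matches Theorem 1. Taking $\alpha=0$ shows that the optimal exponent of the approximation ratio is exactly $1/2$, unless P = NP.

**Relaxed condition.** The relaxed calibration (Ding, 2022, Theorem 2; Yang et al., 2026) requires
$$\sum_{t'}e^{|t-t'|/\theta}\pi^*(t,t')\le e^\epsilon P_1^\sigma(t)\quad\text{for all }t,$$
together with the symmetric inequalities. In case (a), some labelling satisfies these with $\theta=n^\alpha/\epsilon$. In case (b), every labelling needs $\theta>n^{(1+\alpha)/2-\delta}/\epsilon$. So the same gap holds for the relaxed calibration at every $\epsilon>0$.

## 4 EXPERIMENT

We revisit the adult data as plotted in Ding (2022, Figure 3). Here $X$ is 'education', and $P_1,P_2$ correspond to the races 'White' and 'Asian-Pac-Islander'. Let $D_t=F_1(t)-F_2(t)$. By (1), the sensitivity is at most 1 exactly when
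$$-P_1^\sigma(t+1)\le D_t\le P_2^\sigma(t+1)\quad\text{for all }t.$$
The table shows the data after labels 10 and 11 are exchanged, in units of $10^{-4}$.

| old label | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 11 | 10 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $P_1$ | 290 | 1328 | 907 | 1164 | 1311 | 1313 | 408 | 579 | 1109 | 489 | 329 | 41 | 187 | 548 |
| $P_2$ | 423 | 857 | 1232 | 1039 | 1299 | 1790 | 221 | 568 | 1338 | 269 | 154 | 38 | 144 | 626 |
| $D_t$ | −134 | 338 | 13 | 137 | 148 | −329 | −143 | −132 | −361 | −142 | 33 | 36 | 78 | 0 |

All the inequalities hold, so $\triangle^*=1$. The original order fails at $t=9$, since $361>329$. The exchange lowers the variance of the Kantorovich mechanism from $8/\epsilon^2$ to $2/\epsilon^2$.

## 5 APPROXIMATING THE LEAST LAPLACE NOISE

Theorem 2 concerns calibrations that go through the plan between the two priors. It does not concern the true privacy loss. Lemma 1(a) gives another way to bound that loss: move each prior a short distance, and then compare likelihood ratios.

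**Theorem 3.** Let $\epsilon,\eta\in(0,1]$ and $M\ge2$. Suppose $w(x)\ge1/M$ for all $x$, as holds for the empirical priors of a table with $M$ rows. In polynomial time one can compute $\sigma$ and $\theta'$ such that $\sigma(X)+N_{\theta'}$ is $(\epsilon+\eta)$-pufferfish private and
$$\theta'\le C\,\frac{k}{\eta}\,\log M\,\log\frac M\eta\,(1+\theta)$$
for every $\theta$ at which some labelling is $\epsilon$-pufferfish private. Here $C$ is an absolute constant.

*Proof outline.* Replace (G3) by a bound on the ratios $p_{i,h}/p_{j,h}$. The transition probabilities of any private Laplace mechanism, truncated and grouped around local maxima of $w$, give a feasible assignment. See Section D.

## 6 CONCLUSION

The labels of a categorical attribute are a design parameter of the Kantorovich mechanism. For a fixed number of secrets, the sensitivity that can be guaranteed efficiently is essentially the geometric mean of the optimum and the alphabet size. For tables with few secrets, a calibration that also uses likelihood ratios comes within polylogarithmic factors of the least Laplace noise.

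Three questions remain open. Our two-secret hard instances use exponentially small probabilities, so $\triangle^*$ may be easier to approximate for small tables with few secrets. We do not know whether the factors $\log M$ in Theorem 3 are necessary. Finally, Theorems 1 and 3 treat one prior knowledge $\rho$, and several unrelated adversaries would require several systems of scales at once.

# Supplementary Material

## A PROOF of LEMMA 1

**Step 1: grouping the stages.** Put $\lambda=36kr$, so that $R=9\lambda$. Call stage $h$ *long* if $n_h\ge\lambda$. Each long stage forms a group by itself.

Scan each maximal run of the other stages from left to right, closing a group as soon as its total size reaches $\lambda$. At most one *unfinished* group is left in each run. Long stages and closed groups are called *full*. Every full group has size at least $\lambda$. Every group other than a long stage has size less than $2\lambda$.

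**Step 2: rounding.** Consider the following linear forms in $z$:

- for each stage $h$ and each $i$, the form $p_{i,h}/g_h$;
- for each group, its size;
- for each group $\{h,\dots,h'\}$ and each $i$, the left side of (G2).

By (G1), each nonzero variable has nonnegative coefficients with total at most $2k+1\le5k/2$.

Freeze all integral variables, and suppose $f>0$ fractional variables remain. Call a form *active* if its coefficients on these variables sum to more than $5k$. Fewer than $f/2$ forms are active. A category with a fractional variable has at least two, so at most $f/2$ of the equations $\sum_hz_{x,h}=1$ involve fractional variables.

Keep these equations and the values of the active forms. They are fewer than $f$ equations, so every vertex of the polytope they define in $[0,1]^f$ has an integral coordinate. Move to a vertex and repeat.

An inactive form stays inactive and afterwards changes by at most $5k$ in total. The right-hand sides of the equations always come from the original assignment, so the procedure takes polynomial time.

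We obtain a partition of $\mathcal X$ into sets $A_0,\dots,A_H$, and every form has changed by at most $5k$. In particular,
$$|P_i(A_h)-p_{i,h}|\le5kg_h.\tag{3}$$
Every full group is nonempty. Every group other than a long stage has fewer than $3\lambda$ members.

**Step 3: ordering.** List $A_0,A_1,\dots,A_H$ in turn, each in the order given by (2). This is $\sigma$.

For $1\le t<n$, suppose label $t+1$ belongs to $A_h$ and is preceded by $s$ members of $A_h$. Define
$$g(t)=g_h,\qquad \bar F_i(t)=\sum_{l<h}p_{i,l}+\frac{s}{|A_h|}p_{i,h}.$$
Set $\bar F_i(t)=0$ for $t\le0$ and $\bar F_i(t)=\sum_lp_{i,l}=1$ for $t\ge n$.

The coefficient of $p_{i,l}$ in $\bar F_i(t)$ does not depend on $i$, and it increases from 0 to 1 with $t$. Let $\kappa_l$ be the distribution with this distribution function. Then $\bar F_i$ is the distribution function of $\sum_lp_{i,l}\kappa_l$.

Compare $1-F_i(t)$ with $1-\bar F_i(t)$. Both involve only stages $l\ge h$, so (2) and (3) give
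$$|F_i(t)-\bar F_i(t)|\le kg_h+5k\sum_{l\ge h}g_l\le11k\,g(t).\tag{4}$$

**Step 4: every run of $R$ labels carries enough mass.** We claim that, for $R\le t<n$,
$$F_i(t)-F_i(t-R)\ge23k\,g(t),\qquad \bar F_i(t)-\bar F_i(t-R)\ge23k\,g(t).\tag{5}$$
Consider the run of labels $t-R+1,\dots,t$.

Suppose first that it contains $s\ge\lambda$ members of a long stage $h$. Then $g_h\ge g(t)$. By (G2), (3) and $|A_h|\le n_h+5k$, both $p_{i,h}$ and $P_i(A_h)$ are at least $(|A_h|/r-11k)g_h$. A share $s/|A_h|$ of either is therefore at least
$$(s/r-11k)g_h\ge25kg_h.$$
This proves the bound for $\bar F_i$. For $F_i$, applying (2) twice loses at most $2kg_h$.

Otherwise the run has fewer than $3\lambda$ members of each group, so it meets at least four groups. The second and third of these lie strictly inside it. They cannot both be unfinished, because a nonempty long stage would then lie between them. So one of them is a full group. Let $h'$ be its last stage. Then $g_{h'}\ge g(t)$.

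The left side of (G2) for this group is at least $35k$ before rounding and at least $30k$ after. So the group has mass at least $30kg_{h'}$ under prior $i$, both before and after rounding. These masses are included in the increments of $\bar F_i$ and $F_i$, respectively. This proves (5).

**Step 5: conclusion.** By (4) and (5),
$$F_i(t-R)\le\bar F_i(t),\qquad \bar F_i(t-R)\le F_i(t)$$
for $R\le t<n$. Both inequalities are trivial for other $t$. Now (1) gives (a).

For (b), let $h$ be as in Step 3. Then $1-\bar F_i(t)$ is a convex combination of $\sum_{l\ge h}p_{i,l}$ and $\sum_{l\ge h+1}p_{i,l}$, with weights independent of $i$. So (G3) gives $|\bar F_i(t)-\bar F_j(t)|\le kg(t)$. By (4), $|F_i(t)-F_j(t)|\le23k\,g(t)$. By (5), $F_i(t-R)\le F_j(t)$ for all $i,j,t$. ∎

## B PROOF of THEOREM 1

Write $\Delta=\triangle^*$. If $\Delta=0$, the priors coincide and every labelling is optimal. If $k\Delta>n$, every labelling has sensitivity less than $n<\sqrt{kn\Delta}$. So assume $\Delta\ge1$ and $k\Delta\le n$, and put
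$$q=\big\lceil2\sqrt{n/(k\Delta)}\,\big\rceil\le3\sqrt{n/(k\Delta)}.$$
We construct a balanced graded assignment of width $r=6q\Delta$. Lemma 1(b) then gives $\triangle(\sigma)\le324\cdot18\sqrt{kn\Delta}$, which proves the theorem.

**Windows and segments.** Fix an optimal labelling. Cut it into *windows* of $\Delta$ consecutive labels, and cut the windows into *segments* of $q$ consecutive windows. Pad the end with dummy labels of mass zero. The number of segments is $m=\lceil n/(q\Delta)\rceil$. Either $m=1$ or $m\le2n/(q\Delta)$, and in both cases
$$2m\le kq.\tag{6}$$

The *weight* $\omega_t$ of window $t$ is its largest mass under the $k$ priors. Let $B_t$ be the union of window $t$ and its neighbours. Each plan moves mass by at most $\Delta$, so
$$P_j(B_t)\ge\omega_t\quad\text{for all }j,t.\tag{7}$$

**The assignment.** Process the stages $h=0,\dots,H$ in order, with $\gamma_h=g_h/(2q)$. At stage $h$, call an interval of windows *dense* if its average weight exceeds $\gamma_h$. From what remains of each segment, remove the longest dense prefix and then the longest dense suffix, if they exist. Call the removed intervals *pieces*, and assign their categories to stage $h$.

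The following invariant holds:

$(*)$ At the start of stage $h$, every prefix and suffix of a remaining interval has average weight at most $2\gamma_h$.

For $h=0$, this follows from $\omega_t\le1$ and $q\le n$. After stage $h$, no dense prefix or suffix is left, by maximality. Since $\gamma_h=2\gamma_{h+1}$, the invariant persists.

At stage $H$, every window containing a real category has weight above $\gamma_H$. So every category is assigned.

**Condition (G1).** By $(*)$, a remaining interval has total weight at most $2q\gamma_h=g_h$ at the start of stage $h$. So each of its categories has $w(x)\le g_h$.

**Condition (G3).** The stages $l\ge h$ together consist of at most $m$ remaining intervals. For such an interval $I$, the plan from $P_i$ to $P_j$ can move mass out of $I$ only from its end windows. By $(*)$, $P_i(I)-P_j(I)\le4\gamma_h$. Summing and using (6) gives the bound $2mg_h/q\le kg_h$.

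**Condition (G2).** We first show:

$(**)$ At each end of a piece of stage $l$, one of the two windows adjoining that end has weight at most $2\gamma_l$.

If this end was an end of the remaining interval at the start of the stage, apply $(*)$ to the window inside it. Otherwise the end was created by removing a longest dense prefix or suffix. The next window beyond that prefix or suffix has weight at most $\gamma_l$, by maximality.

Now fix $j$ and $h\le h'$. In each segment, the prefixes removed during stages $h,\dots,h'$ form an interval, and so do the suffixes. Let $I$ be one of these at most $2m$ intervals, with $\nu\le q$ windows. We claim that
$$3P_j(I)\ge(\nu-4)\gamma_{h'}.\tag{8}$$

We may assume $\nu>4$. For an interior window $t$ of $I$, (7) gives $P_j(B_t\cap I)\ge\omega_t$. For an end window $t$ with outside neighbour $t'$, it gives
$$P_j(B_t\cap I)\ge\omega_t-\min\{\omega_t,\omega_{t'}\},$$
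where a missing neighbour has weight zero.

Consider a piece of stage $l$ in $I$ that has $\nu'$ windows, of which $c$ are end windows of $I$. By density and $(**)$, the sum of $P_j(B_t\cap I)$ over its windows is at least
$$\max\{0,(\nu'-2c)\gamma_l\}\ge(\nu'-2c)\gamma_{h'}.$$
Sum over the pieces. The numbers $c$ add up to 2, and each category lies in at most three sets $B_t$. This proves (8).

Since $\nu\le q$, it follows that
$$\sum_{x\in I}\min\Big\{\frac{P_j(x)}{g_{h'}},1\Big\}\ge\min\Big\{\frac{P_j(I)}{g_{h'}},1\Big\}\ge\frac{\nu-4}{6q}.$$
Sum over the intervals $I$. Each window holds at most $\Delta$ categories, so by (6) the left side of (G2) is at least
$$\frac1{6q\Delta}\sum_{l=h}^{h'}n_l-\frac{8m}{6q}\ \ge\ \frac1r\sum_{l=h}^{h'}n_l-k.\qquad∎$$

## C PROOF of THEOREM 2

We reduce from EXACT COVER, which is NP-complete (Karp, 1972). Given nonzero vectors $e_1,\dots,e_m\in\{0,1\}^U$, it asks whether some subfamily sums to the all-ones vector $\mathbf 1$. Let $E=\sum_le_l$.

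**Parameters.** For a large constant integer $a$, put
$$b=\Big\lfloor\frac{2a\alpha}{1-\alpha}\Big\rfloor,\quad L=(m+2)^a,\quad\Delta=(m+2)^b,\quad\ell=L\Delta(m+2),\quad n=L(\ell+m+2).$$
Then $(m+2)^{2a+b+1}\le n\le(m+2)^{2a+b+2}$. Since $b\le\alpha(2a+b)$, we have $\Delta\le n^\alpha$.

Also $L\Delta/13>(m+2)^{a+b-3}$, and $(a+b-3)/(2a+b+2)\to(1+\alpha)/2$ as $a\to\infty$. Choose $a$, depending only on $\alpha$ and $\delta$, so that
$$L\Delta/13>n^{(1+\alpha)/2-\delta}.\tag{9}$$

**Tags.** There are $L(m+2)$ *heavy* categories, each with an integer vector called its tag. For each $c\in\mathbb Z/L\mathbb Z$, tags have a block of coordinates indexed by $U$ and one link coordinate. The heavy categories of copy $c$ are the following, with all unlisted coordinates zero:

- $x_{c,l}$ for $l=1,\dots,m$, with $e_l$ in block $c$;
- $u_c$, with $-\mathbf 1$ in block $c$ and $+1$ in link $c$;
- $u'_c$, with $\mathbf 1-E$ in block $c$ and $-1$ in link $c-1$.

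All tags together sum to zero.

If $J$ is an exact cover, the heavy categories split into the $L$ zero-sum sets
$$Z_c=\{u_c,u'_{c+1}\}\cup\{x_{c,l}:l\in J\}\cup\{x_{c+1,l}:l\notin J\}.$$

If there is no exact cover, a zero-sum set $Z$ is either empty or contains every heavy category. Indeed, the links give $u_c\in Z\iff u'_{c+1}\in Z$. If $Z$ contained exactly one of $u_c,u'_c$, block $c$ would exhibit an exact cover or the complement of one. So $Z$ contains all of the $u_c,u'_c$ or none. The $e_l$ are nonnegative and nonzero, so $Z$ accordingly contains all of the $x_{c,l}$ or none.

Read each tag as an integer $\tau(x)$ with signed digits in base $m+3$. Every coordinate of every subset sum has absolute value at most $m+2$. So the tags of a set sum to zero exactly when its values $\tau(x)$ do.

**Priors.** Let $K=L\ell\Delta+5n\ell+1$. For heavy $x$, put
$$v(x)=K\tau(x)+\ell\Delta\cdot\mathbb 1\{x=u_c\text{ for some }c\},\qquad \Sigma=\sum_x|v(x)|.$$
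Give a heavy category the masses $P_1(x)=3\Sigma+v(x)$ and $P_2(x)=3\Sigma$. Add $L\ell$ *light* categories, each with $P_1(x)=\ell$ and $P_2(x)=\ell+\Delta\le2\ell$.

There are $n$ categories, and the two total masses agree. We omit the common normalization. The instance has polynomial size. For a labelling, write $D_t=F_1(t)-F_2(t)$.

**An exact cover gives case (a).** List the sets $Z_c$ in turn, each followed by $\ell$ light categories. Each $Z_c$ has excess $\ell\Delta$, so $D_t$ returns to zero after its light categories.

If label $t+1$ is heavy, then $|D_t|\le\Sigma$, which is below both masses of that label. If it is light, then $D_t=s\Delta$, where $s\le\ell$ light categories of the current run remain. The next $\Delta$ labels then have $P_2$-mass at least $\ell\min\{s,\Delta\}\ge s\Delta$. By (1), the sensitivity is at most $\Delta\le n^\alpha$.

**No exact cover gives case (b).** Suppose (b) fails. Then under some labelling, every category has part of its $P_1$-mass moved by at most $d=\lfloor n^{(1+\alpha)/2-\delta}\rfloor$. Note that $1\le d\le n$.

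Call a label $t$ *remote* if all labels within distance $d$ of it are light. For remote $t$, choose $t'$ with $|t-t'|\le d$ and $\pi^*(t,t')>0$. The intervals $(F_1(t-1),F_1(t)]$ and $(F_2(t'-1),F_2(t')]$ have a common point. This point is within $\ell$ of $F_1(t)$ and within $2\ell(d+1)$ of $F_2(t)$. Hence
$$|D_t|\le5d\ell.\tag{10}$$

Let $Z$ be the set of heavy categories with labels at most $t$. Then $D_t$ differs from $K\sum_{x\in Z}\tau(x)$ by at most $L\ell\Delta$. By (10) and the choice of $K$, the set $Z$ is zero-sum. So it is empty or contains every heavy category. Accordingly, $|D_t|=t\Delta$ or $|D_t|=(n-t)\Delta$.

By (10), there are at most $10d\ell/\Delta+1=10dL(m+2)+1$ remote labels. At most $3dL(m+2)$ labels are not remote. Therefore
$$L\ell\le n-1\le13dL(m+2).$$
This gives $d\ge L\Delta/13$, contradicting (9). ∎

## D PROOF of THEOREM 3

**Algorithm and privacy.** Choose a rational $\Lambda\in[e^{\epsilon+\eta/2},e^{\epsilon+2\eta/3}]$. Find the least $r$ for which there is a graded assignment of width $r$ with
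$$p_{i,h}\le\Lambda p_{j,h}\quad\text{for all }i,j,h.\tag{11}$$
The value $r=n$ is feasible, by putting every category in stage 0. Apply Lemma 1 and set $\theta'=6R/\eta$.

By (11), the distributions $\sum_hp_{i,h}\kappa_h$ are within a factor $\Lambda$ of one another. This remains true after adding noise. By Lemma 1(a), the privacy loss is at most
$$\ln\Lambda+2R/\theta'\le\epsilon+\eta.$$

It remains to show that $r=O((1+\theta)\log M\log(M/\eta))$ whenever some labelling $\sigma^*$ is $\epsilon$-private at scale $\theta$.

**Truncating the mechanism.** Put $b=\lceil\theta\ln(54M/\eta)\rceil$. Cut the labels of $\sigma^*$ into windows of length $b$, the last possibly shorter. Cut the real line at the half-integers between windows, obtaining one cell $O_t$ for each window $t$. The outer cells are unbounded. Let $\omega_t\in[1/M,1]$ now denote the largest value of $w$ in window $t$.

Every cell has length at least $b$. So each category is released into its own cell with probability at least $\frac12(1-e^{-b/(2\theta)})\ge\frac13$. By privacy and $\epsilon\le1$,
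$$\Pr(Y\in O_t\mid s_i,\rho)\ge\frac{\omega_t}9\ge\frac1{9M}\quad\text{for all }i,t.$$

A category is released outside its own cell and the adjacent cells with probability at most $e^{-b/\theta}\le\eta/(54M)$. Return this probability to its own cell, and call the resulting transition probabilities $\zeta_{x,t}$.

The masses $\mu_{i,t}=\sum_x\zeta_{x,t}P_i(x)$ differ from the original output probabilities by a relative error of at most $\eta/6$. Hence
$$\mu_{i,t}\le e^{\epsilon+\eta/2}\mu_{j,t},\qquad\mu_{i,t}\ge\frac{\omega_t}{11},\qquad\sum_x\zeta_{x,t}\le3b.\tag{12}$$

**Grouping the cells.** If a neighbour of window $t$ has weight above $2\omega_t$, make its heaviest neighbour the parent of $t$. This defines a forest. The weight more than doubles at each step towards a root, so each tree has at most $2\log_2M+1$ windows.

Consider a tree whose root has weight $\omega$. Every window in the tree, and every neighbour of such a window, has weight at most $2\omega$. Assign the tree to the stage $h$ with $2\omega\le g_h<4\omega$. This stage exists because $g_0\ge2$ and $g_H\le\omega$.

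Let $z_{x,h}$ be the sum of $\zeta_{x,t}$ over all windows $t$ in trees assigned to stage $h$. This is an assignment, and (G1) holds by the preceding bound on weights. Condition (11) follows from the first inequality in (12).

By the other two inequalities in (12), each tree of stage $h$ contributes at most $3b(2\log_2M+1)$ to $n_h$ and at least $g_h/44$ to every $p_{i,h}$. Thus
$$\frac{p_{i,h}}{g_h}\ge\frac{n_h}r\qquad\text{for }r=\lceil132\,b\,(2\log_2M+1)\rceil.$$
Finally, (G1) gives $\min\{P_i(x)/g_{h'},1\}\ge P_i(x)/g_l$ whenever $l\le h'$ and $z_{x,l}>0$. Summing over $l=h,\dots,h'$ proves (G2). This $r$ has the required size. ∎
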